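\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\allowdisplaybreaks
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\Z{\mathbf{Z}}
\def\H{\mathbf{H}}
\def\G{\mathbf{G}}
\def\F{\mathbf{F}}
\def\x{\mathbf{x}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cP{\mathcal{P}}
\def\eps{\varepsilon}

\title{Secure Degrees of Freedom of the MIMO Multiple Access Wiretap Channel with Imprecise Channel Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fast fading multiple access wiretap channel with $L$ transmitters of $M$ antennas each, an $N$-antenna receiver and a $K$-antenna eavesdropper. At power $P$, the transmitters know the eavesdropper's gains to within $P^{-\alpha/2}$ and the receiver's gains to within $P^{-\beta/2}$. The estimates and normalized errors are independent, with bounded densities and supports, and the errors are never fed back. We find the exact sum secure degrees of freedom (s.d.o.f.) for every $(\alpha,\beta)\in[0,1]^2$ in a class of antenna configurations. The class contains all configurations with $M=1$, all with $L=2$ and $M=N$, and all with $K\le M=N$. The converse holds for arbitrary codes. For single-antenna transmitters with $N\le L$ and $K<L$, the answer has two phases. If $2K(L-N)\le L^2$, it depends only on $\alpha+\beta$, so precision about one channel can replace precision about the other. Otherwise, a given total precision is best divided equally between the two channels.
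\end{abstract}

\section{Introduction}
We study the multiple-input multiple-output (MIMO) multiple access wiretap channel with $L$ transmitters. Each has $M$ antennas, the receiver has $N$, and the eavesdropper has $K$. Mukherjee and Ulukus \cite{MU} found the sum secure degrees of freedom (s.d.o.f.) for $L=2$ and $M=N$ when all gains are known exactly. Their main schemes perform two alignments at once: the jamming signals are aligned with each other at the receiver, and the messages are aligned with the jamming at the eavesdropper. Each alignment uses a channel matrix that a transmitter can only estimate. We ask how much of the s.d.o.f.\ survives estimation error, and which of the two matrices is worth estimating.

We let the errors have size $P^{-\alpha/2}$ for the eavesdropper's channel and $P^{-\beta/2}$ for the receiver's. An exponent of $0$ means finite precision, and an exponent of $1$ is as good as exact knowledge. Under i.i.d.\ fading without feedback, we determine the sum s.d.o.f.\ on the whole square $[0,1]^2$ for two families of configurations. The first contains every configuration with single-antenna transmitters, apart from trivial ones that we treat separately. The second contains the configurations of \cite{MU} and their $L$-user versions with $K\le N$. For two users and one antenna at every terminal, the result is
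\begin{align}
d_s(\alpha,\beta)=\min\left\{\frac{\alpha+\beta}{2},\ \frac{2+\alpha+\beta}{6}\right\}.
\end{align}

Our schemes use the two estimates at opposite ends of the power range. The eavesdropper's estimate aligns the strongest signals, and what leaks through its error falls on power levels that are paid for in full. The receiver's estimate aligns the weakest signals, and what leaks through its error falls below the noise. This produces four kinds of layers, according to which estimates a layer uses. The layer that uses both requires a new construction when the two receivers have several antennas.

The converse must show that no code does better by mixing levels or time slots, or by using nonlinear structure. Its main step is a \emph{cut lemma}. For any code, each slot has a window of levels, of relative width $\alpha$, with two properties. Above the window, the eavesdropper effectively knows every input. Below it, her observation has full entropy. The receiver has a similar window of width $\beta$ once the messages are given. The windows depend on the codewords, but describing them costs a negligible number of bits. They divide the levels of an arbitrary code into the same four classes that the schemes use.

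\emph{Related Work:} The channel is due to Tekin and Yener \cite{TY}. Exact results were known at two corners of the square. With exact knowledge, Xie and Ulukus \cite{XU} solved the single-antenna case, Nafea and Yener \cite{NY} the MIMO channel with one helper, and \cite{MU} the two-user MIMO case. With exact knowledge of the receiver's channel only, the single-antenna case is solved in \cite{MXU}. The two-user MIMO case is solved in \cite{MU2} for $K\le N$, and for $N<K<2N$ only within linear schemes. Our converse removes that restriction at the corner $(0,1)$. Arbitrarily varying eavesdroppers are studied in \cite{HKY}, and secrecy under finite precision in the Z-channel in \cite{CJ}. We know of no earlier exact result for the present channel with two intermediate precisions.

The collision estimate in the cut lemma comes from the aligned image sets method of Davoodi and Jafar \cite{DJ,DJ2}, and is close to the energy method for projections of fractals \cite{FH}. Our use of the Brascamp--Lieb inequality for independent inputs is related to \cite{AJN}. The schemes use real interference alignment \cite{MGMK}, and the layers with one alignment extend those of \cite{BMK} and \cite{MXU}. The form of the answer resembles results for alternating channel knowledge \cite{TJSP}, with power levels in place of time slots.

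\section{System Model}
Let $L\ge2$ and $S=LM$. The input $\X(t)\in\mathbb R^S$ consists of the inputs $\X_1(t),\ldots,\X_L(t)\in\mathbb R^M$. The receiver and the eavesdropper observe
\begin{align}
\Y(t)&=\H(t)\X(t)+\mathbf N_1(t), & \H(t)&=\hat\H(t)+P^{-\beta/2}\tilde\H(t),\\
\Z(t)&=\G(t)\X(t)+\mathbf N_2(t), & \G(t)&=\hat\G(t)+P^{-\alpha/2}\tilde\G(t).
\end{align}
Here $\H=[\H_1\cdots\H_L]$ is $N\times S$, $\G=[\G_1\cdots\G_L]$ is $K\times S$, the noise is white standard Gaussian, and $\alpha,\beta\in[0,1]$. The estimates $\hat\H,\hat\G$ and the errors $\tilde\H,\tilde\G$ are mutually independent and i.i.d.\ over time. Each of the four has a bounded density with bounded support that does not depend on $P$. We write $\Gamma$ for all these matrices over the $n$ slots of a code.

The messages $W=(W_1,\ldots,W_L)$ are independent and uniform. Transmitter $i$ forms its input from $W_i$, private randomness and the estimates, subject to $\frac1n\sum_tE\|\X_i(t)\|^2\le P$. It never learns the errors. The converse allows all estimates to be known in advance, while the schemes use only the current ones. Both receivers know $\Gamma$. We require a vanishing error probability and $\frac1nI(W;\Z^n,\Gamma)\to0$. If $C_s(P)$ is the supremum of the achievable sum rates, then
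\begin{align}
d_s(\alpha,\beta)=\lim_{P\to\infty}\frac{C_s(P)}{\frac12\log P}.
\end{align}
The existence of the limit is part of our result. Logarithms are binary, floors act on each coordinate, and $(x)^+=\max(x,0)$.

\section{Main Result}
If $K\ge S$ or $N>S$, then $d_s=(S-K)^+$ for all $\alpha,\beta$, as noted at the end of Section~\ref{sec:converse}. We therefore assume $K<S$ and $N\le S$, and put
\begin{align}
\kappa=K/S,\qquad \nu=N/S,\qquad q=(N-K)^+.
\end{align}
Call an integer $R\le S$ \emph{balanced} if $M$ divides $R$ or $R^2+LM^2\le LMR$. When $M=1$, every $R$ is balanced. When $L\ge4$, so is every $R$ between $2M$ and $(L-2)M$. We consider two families.
\begin{itemize}
\item[(I)] $N$ and $K$ are balanced. In this family, let
\begin{align}
d_{10}=N(1-\kappa),\qquad d_{11}=\frac{N(1-\kappa)}{1-\kappa+\kappa\nu}.
\end{align}
\item[(II)] $M=N$, and either $L=2$ or $K\le N$. In this family, let
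\begin{align}
d_{10}&=\min\Big\{N,\ N-\frac NL+q,\ LN-K\Big\},\\
d_{11}&=\min\Big\{N,\ \frac{L((L-1)N+q)}{L^2-L+1},\ LN-K\Big\}.
\end{align}
\end{itemize}
In both, let $d_{00}=q$, $d_{01}=N(1-\kappa)$ and $\Delta=d_{10}+d_{01}-d_{00}-d_{11}$.

\begin{Theo}\label{theo}
In families (I) and (II), for all $\alpha,\beta\in[0,1]$,
\begin{align}
d_s(\alpha,\beta)=d_{00}+\alpha(d_{10}-d_{00})+\beta(d_{01}-d_{00})-
\begin{cases}
\Delta\,(\alpha+\beta-1)^+,&\Delta\ge0,\\
\Delta\,\min(\alpha,\beta),&\Delta<0.
\end{cases}\label{eq:main}
\end{align}
In family (II), $\Delta\ge0$. In family (I), $\Delta<0$ if and only if $\kappa(1-\nu)>\frac12$.
\end{Theo}

Section~\ref{sec:converse} contains the converse and Section~\ref{sec:ach} the schemes. For $L=2$ and $M=N$, the corner values are as follows. The last column is the formula of \cite{MU}.
\begin{center}
\begin{tabular}{c|cccc}
 & $d_{00}$ & $d_{10}$ & $d_{01}$ & $d_{11}$\\ \hline
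$K\le N/2$ & $N-K$ & $N$ & $N-K/2$ & $N$\\
$N/2\le K\le N$ & $N-K$ & $3N/2-K$ & $N-K/2$ & $2(2N-K)/3$\\
$N\le K\le 4N/3$ & $0$ & $N/2$ & $N-K/2$ & $2N/3$\\
$4N/3\le K\le 3N/2$ & $0$ & $N/2$ & $N-K/2$ & $2N-K$\\
$3N/2\le K<2N$ & $0$ & $2N-K$ & $N-K/2$ & $2N-K$
\end{tabular}
\end{center}
Thus, for $1\le K<2N$, attaining that formula requires $\alpha=1$. It also requires $\beta=1$ when $N/2<K<3N/2$, and for the other values of $K$ it is attained with $\beta=0$.

In family (I), $d_{10}=d_{01}$, so $d_s$ is symmetric in $\alpha$ and $\beta$. If $\kappa(1-\nu)\le\frac12$, it depends only on $\alpha+\beta$. Beyond this threshold, the two estimates are worth more together than apart. For example, $L=4$, $M=N=1$ and $K=3$ give $d_s=\frac47\min(\alpha,\beta)+\frac14|\alpha-\beta|$.

Both halves of the proof use a linear program. The right side of \eqref{eq:main} is the maximum of
\begin{align}
\lambda_Ad_{10}+\lambda_Bd_{11}+\lambda_Cd_{00}+\lambda_Dd_{01}\label{eq:lp}
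\end{align}
over nonnegative weights satisfying
\begin{align}
\lambda_A+\lambda_B\le\alpha,\qquad \lambda_B+\lambda_D\le\beta,\qquad \lambda_A+\lambda_B+\lambda_C+\lambda_D\le1.\label{eq:budget}
\end{align}
Indeed, $d_{10}$ and $d_{01}$ both lie between $d_{00}\ge0$ and $d_{11}$, so all three constraints can be made tight. The only free variable is then $\lambda_B\in[(\alpha+\beta-1)^+,\min(\alpha,\beta)]$, and its coefficient is $-\Delta$.

It remains to check the sign of $\Delta$. In family (I),
\begin{align}
\Delta=\begin{cases}
N\kappa\left(\frac1\nu+\frac{\nu}{1-\kappa+\kappa\nu}-2\right),&K\le N,\\
N(1-\kappa)\left(2-\frac1{1-\kappa+\kappa\nu}\right),&K>N.
\end{cases}
\end{align}
The first expression is nonnegative, and $K\le N$ implies $\kappa(1-\nu)\le\frac14$. The second is negative exactly when $\kappa(1-\nu)>\frac12$. In family (II) with $K\le N$, we have $d_{11}-d_{10}\le(N/L-q)^+\le K/L\le d_{01}-d_{00}$. With $L=2$ and $k=2N-K<N$, we have $d_{11}\le k\le\min(N/2,k)+k/2=d_{10}+d_{01}$.

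In particular, $\Delta<0$ implies $d_{00}=0$. For either sign of $\Delta$, therefore, \eqref{eq:lp} has a maximizer with $\lambda_B\lambda_C=0$.

\section{Proof of the Converse}\label{sec:converse}
Fix a reliable and secure code of sum rate $R_s$ and large length $n$. Let
\begin{align}
\ell=\lceil\tfrac12\log P\rceil,\qquad a=\lfloor\alpha\ell\rfloor,\qquad b=\lfloor\beta\ell\rfloor.
\end{align}
All entropies are conditioned on $\Gamma$. We write $\lesssim$ for an inequality that holds up to $n\,o(\ell)$, where the $o(\ell)$ term does not depend on the code.

From now on, $\X$ denotes the sequence of inputs rounded down to integers, and $\Y=\lfloor\H\X\rfloor$, $\Z=\lfloor\G\X\rfloor$. An original output differs from its replacement by Gaussian noise and a bounded term. Hence $H(\text{new}|\text{original})$ and $I(W;\text{original}|\text{new})$ are both $O(n)$, and
\begin{align}
nR_s\lesssim I(W;\Y),\qquad I(W;\Z)\lesssim0.\label{eq:start}
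\end{align}

A \emph{profile} is a vector $p\in\{0,\ldots,\ell\}^n$, possibly random. We write $|p|=E\sum_tp_t$. For a sequence $\mathbf U$, we write $\mathbf U[p]=(\lfloor2^{-p_t}\mathbf U(t)\rfloor)_{t\le n}$, which deletes the lowest $p_t$ binary digits in slot $t$. The power constraint gives $H(\X[\ell])=O(n)$.

\subsection{The Cut Lemma}
\begin{Lem}\label{lem:cut}
Let $\Theta$ be $\X[\ell]$ or $(\X[\ell],W)$. There is a profile $c$ with $c_t\le\ell-a$, determined by $\X$, $\Theta$ and the estimates, such that
\begin{align}
H(\Z|\Theta)\ge K|c|+H\big(\X[c+a],\Z[c]\,\big|\,c,\Theta\big)-O(n\log\ell).
\end{align}
The same holds with $(\Y,N,b)$ in place of $(\Z,K,a)$.
\end{Lem}

\begin{proof}
Condition on $\Theta$ and on the estimates. Then $\X$ takes finitely many values and is independent of the errors. Let $\X'$ be an independent copy. Below, $C_0,C_1,C_2$ depend only on the dimensions and the channel laws.

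For a deterministic profile $c$ and an integer vector $v$, define
\begin{align}
\phi_c(\x)=\big(\x[c+a],(\hat\G\x)[c]\big),\qquad
\pi_c(v)=\Pr\big(\|\phi_c(\X')-v\|_\infty\le C_0\big).
\end{align}
Since $\phi_c$ has $n(S+K)$ coordinates, $\sum_v\pi_c(v)\le C_1^n$.

Take two possible inputs $\x,\x'$. Let $c_t$ be the least nonnegative integer with $\|\x(t)-\x'(t)\|_\infty\le2^{c_t+a}$. Because $\x[\ell]=\x'[\ell]$, we have $c_t\le\ell-a$. Say that the inputs \emph{collide} if they give the same $\Z$. This requires $\|\G(t)(\x(t)-\x'(t))\|_\infty<1$ for every $t$, which has two consequences.

First, the error is bounded, so $\hat\G(t)(\x(t)-\x'(t))=O(2^{c_t})$. Thus a collision is possible only if $\|\phi_c(\x)-\phi_c(\x')\|_\infty\le C_0$, for a suitable $C_0$. Second, if $c_t>0$, the vector $P^{-\alpha/2}\tilde\G(t)(\x(t)-\x'(t))$ has density $O(2^{-Kc_t})$. The errors are independent over time, so the collision probability is at most $C_2^n2^{-K\sum_tc_t}$. Summing over profiles,
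\begin{align}
\Pr(\X'\text{ collides with }\x)\le C_2^n(\ell+1)^n\max_c\,2^{-K\sum_tc_t}\pi_c(\phi_c(\x)).
\end{align}

Let $c(\x)$ attain the maximum among profiles with $c_t\le\ell-a$, and set $c=c(\X)$. The entropy of $\Z$ is the mean of $-\log\Pr(\X'\text{ collides with }\X\,|\,\X,\Gamma)$. Jensen's inequality over the errors gives
\begin{align}
H(\Z)\ge K|c|+E\big[-\log\pi_c(\phi_c(\X))\big]-O(n\log\ell).
\end{align}
For each value of $c$, the function $C_1^{-n}\pi_c$ has total mass at most one. By Gibbs' inequality, the expectation is at least $H(\phi_c(\X)|c)-n\log C_1$. Finally, $\X[c+a]$ and $\Gamma$ determine $(\G(t)-\hat\G(t))\X(t)$ to within $O(2^{c_t})$. Hence $\phi_c(\X)$ and $\Gamma$ determine $\Z[c]$ up to $O(n)$ bits. The proof for $\Y$ is identical.
\end{proof}

Apply the lemma to $\Z$ with $\Theta=\X[\ell]$, and call the profile $e$. Apply it to $\Y$ with $\Theta=(\X[\ell],W)$, and call the profile $f$. The variable $\Xi=(\X[\ell],e,f)$ has entropy $O(n\log\ell)$. \emph{We now condition all entropies on $\Xi$ as well.} The bounds \eqref{eq:start} remain valid. With $\mathsf E=(\X[e+a],\Z[e])$, we have
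\begin{align}
H(\Z)&\gtrsim K|e|+H(\mathsf E),\label{eq:cutE}\\
H(\Y|W)&\gtrsim N|f|+H(\X[f+b],\Y[f]\,|\,W).\label{eq:cutB}
\end{align}
Counting digits gives $H(\Z|\mathsf E)\le K|e|$. Comparing this with \eqref{eq:cutE}, we find $H(\mathsf E|\Z)\lesssim0$, and
\begin{align}
I(W;\Z,\mathsf E)\lesssim0,\qquad H(\Z|\mathsf E)\gtrsim K|e|.\label{eq:eve}
\end{align}
Likewise, $H(\Y)\le N|f|+H(\Y[f])$ and \eqref{eq:cutB} give
\begin{align}
nR_s\lesssim H(\Y[f])-H(\X[f+b],\Y[f]\,|\,W).\label{eq:bob}
\end{align}

\subsection{Entropy Inequalities on Sets of Levels}
A \emph{level} is a pair $(t,j)$ with $0\le j<\ell$. A set of levels is \emph{closed} if it equals $\{(t,j):j\ge p_t\}$ for a profile $p$ determined by $\Xi$. For such a set $\cU$ we write $\X_\cU=\X[p]$, and similarly for other sequences. The size $|\cdot|$ of a set of levels is its expected cardinality. Call $\Theta=(\Theta_1,\ldots,\Theta_L)$ \emph{local} if each $\Theta_i$ is a function of $(W_i,\X_i,\Gamma,\Xi)$.

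\begin{Lem}\label{lem:tools}
Let $\cV\subseteq\cU$ be closed, and let $\Theta$ be local.
\begin{enumerate}
\item[(a)] Let the matrices $\F(t),\F'(t)$ be fixed bounded measurable functions of $(\H(t),\G(t))$, with $\dim\F'(\ker\F)\le k$ almost surely. Then
\[H\big((\F'\X)_\cU\,\big|\,(\F\X)_\cU,\X_\cV\big)\lesssim k|\cU\setminus\cV|.\]
In particular, $H((\F'\X)_\cU|\X_\cU)\lesssim0$.
\item[(b)] $\sum_iH(\X_{i,\cU}|\Theta)\lesssim H(\X_\cU|\Theta)$.
\item[(c)] If $N$ is balanced, $H(\Y_\cU|\Theta)\gtrsim\nu H(\X_\cU|\Theta)$. If $K$ is balanced, $H(\Z_\cU|\Theta)\gtrsim\kappa H(\X_\cU|\Theta)$.
\item[(d)] If $M=N$, then $H(\Z_\cU|\Theta,\X_\cV)\gtrsim\frac1LH(\X_\cU|\Theta,\X_\cV)-q|\cU\setminus\cV|$.
\end{enumerate}
\end{Lem}

\begin{proof}
The density and support of $(\H,\G)$ are bounded uniformly in $P$. Thus $E\min\{C(\H,\G),S\ell\}=o(\ell)$ for every nonnegative function $C$ that is finite almost everywhere. Given $\Xi$, the input in one slot has at most $S\ell$ bits. An additive constant $C(\H(t),\G(t))$ per slot is therefore negligible in the bounds below.

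(a) Let $p\le p'$ be the profiles of $\cU$ and $\cV$. The conditioning confines $\X(t)$ to a cube of side $2^{p'_t}$. It also fixes the component orthogonal to $\ker\F$ to within $O(2^{p_t})$, with a constant depending on $\F$. So $\F'\X(t)$ lies within $O(2^{p_t})$ of a $k$-dimensional ball of radius $O(2^{p'_t})$. Specifying its cell takes $k(p'_t-p_t)+C(\H(t),\G(t))$ bits. For the last claim, take $\F=0$ and $\cV=\cU$.

(b) Write $\tau(U)=\sum_iH(U_i)-H(U)$. This quantity is nonnegative and does not increase when the components are processed separately. The pairs $(W_i,\X_i)$ are independent before conditioning on $\Xi$, so afterwards $\tau(W,\X)=O(n\log\ell)$. Hence
\[\sum_iH(\X_{i,\cU}|\Theta)-H(\X_\cU|\Theta)\le\tau(\X_\cU,\Theta)-\tau(\Theta)\lesssim0.\]

(c) Let $R$ be balanced and $\rho=R/S$. We first show that almost every $R\times S$ matrix $\F=[\F_1\cdots\F_L]$ satisfies
\begin{align}
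\dim\sum_i\F_iV_i\ge\rho\sum_i\dim V_i\quad\text{for all subspaces }V_i\subseteq\mathbb R^M.\label{eq:stable}
\end{align}
If $M$ divides $R$, any $R/M$ of the blocks form an invertible matrix. Choosing those with the largest $V_i$ proves \eqref{eq:stable}.

Otherwise, we count dimensions as in \cite{BCT}. A violation gives subspaces $V_i$ of mean dimension $\sigma M$ whose images lie in a subspace of dimension $\eta R$, with $\eta<\sigma$. These subspaces have at most $LM^2\sigma(1-\sigma)+R^2\eta(1-\eta)$ parameters. They impose $LMR\,\sigma(1-\eta)$ independent linear conditions on $\F$. The number of parameters is strictly less than $(LM^2+R^2)\sigma(1-\eta)$, and hence less than the number of conditions. So violations occur only on a null set.

Now let $V\subseteq\mathbb R^S$ be any subspace, with projections $V_i$ onto the users. Passing from $\bigoplus_iV_i$ to $V$ lowers the dimension of the image by at most $\sum_i\dim V_i-\dim V$. Thus \eqref{eq:stable} implies
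\begin{align}
\dim V\le\dim\F V+(1-\rho)\sum_i\dim V_i,\label{eq:blcond}
\end{align}
with equality for $V=\mathbb R^S$.

We use the Brascamp--Lieb finiteness theorem \cite{BCCT} in its entropy form \cite{CC}. Suppose that linear surjections $B_j$ and weights $w_j\ge0$ satisfy $\dim V\le\sum_jw_j\dim B_jV$ for all $V$, with equality for the whole space. Then there is a finite $C$ such that $h(U)\le\sum_jw_jh(B_jU)+C$ for all $U$ with bounded density and support. Apply this to \eqref{eq:blcond}, taking for $U$ a bounded integer vector $\xi$ plus an independent uniform point of the unit cube. We obtain
\[H(\xi)\le H(\lfloor\F\xi\rfloor)+(1-\rho)\sum_iH(\xi_i)+C(\F).\]
Use this for each slot of $\X_\cU$, conditioned on $\Theta$ and the earlier slots. The vector $\lfloor\F\xi\rfloor$ differs from that slot of $(\F\X)_\cU$ by a bounded amount. The chain rule gives
\[H(\X_\cU|\Theta)\lesssim H((\F\X)_\cU|\Theta)+(1-\rho)\sum_iH(\X_{i,\cU}|\Theta),\]
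and (b) finishes the proof.

(d) The map $\X\mapsto(\G\X,(\X_j)_{j\ne i})$ has a kernel of dimension $q$. By (a), conditionally on $(\Theta,\X_\cV)$,
\[H(\X_\cU)\lesssim H(\Z_\cU)+\sum_{j\ne i}H(\X_{j,\cU})+q|\cU\setminus\cV|.\]
Average over $i$ and apply (b).
\end{proof}

\subsection{Reduction to the Eavesdropper's Window}
By \eqref{eq:bob}, only levels with $j\ge f_t$ matter. We partition them as follows.
\begin{center}
\begin{tabular}{c|cc}
 & $j\ge f_t+b$ & $f_t\le j<f_t+b$\\ \hline
$j\ge e_t+a$ & $O$ & $O$\\
$e_t\le j<e_t+a$ & $A$ & $B$\\
$j<e_t$ & $C$ & $D$
\end{tabular}
\end{center}
The normalized sizes $\lambda_A=|A|/(n\ell),\ldots,\lambda_D=|D|/(n\ell)$ satisfy \eqref{eq:budget}. The set $O$ is closed, and so are its unions with $A$, $AB$, $AC$, $ABC$ and $ABCD$, where juxtaposition denotes union. We omit $O$ from these subscripts. For instance, $\X_{AC}$ means $\X_{O\cup A\cup C}$.

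Since $\X_O$ is a function of $\mathsf E$, we have $I(W;\X_O)\lesssim0$. Therefore
\[I(\Y[f];\X_O)\lesssim I(\X[f+b],\Y[f];\X_O|W),\]
and \eqref{eq:bob} remains true when both entropies are conditioned on $\X_O$. \emph{For the rest of the converse we condition on $\X_O$, divide entropies by $n\ell$, and omit terms that vanish as $P\to\infty$.} The variable $\X_O$ is local, so Lemma~\ref{lem:tools} still applies. With $d=R_s/\ell$,
\begin{align}
d\le H(\Y_{ABCD})-H(\X_{AC}|W)-H(\Y_{ABCD}|W,\X_{AC}).\label{eq:d}
\end{align}

Write $x_A,y_A,z_A$ for the entropies of $\X_A,\Y_A,\Z_A$, and define $x_{AB},y_{AB},z_{AB}$ similarly. Put
\begin{align}
u_0&=H(\X_{AC}|W)-K\lambda_C, & u_B&=H(\X_{ABC}|W,\X_{AC}),\\
u_D&=H(\X_{ABCD}|W,\X_{ABC}), & \mu&=H(\Y_{ABC}|W,\X_{AC}).
\end{align}

We first use secrecy. By Lemma~\ref{lem:tools}(a) and \eqref{eq:eve}, every closed $\cU$ satisfies $H(\X_\cU|W)\ge H(\Z_\cU|W)\ge H(\Z_\cU)$. By \eqref{eq:eve}, the digits of $\Z$ below $e$ have full entropy given $\mathsf E$, and so does any subset of them. Also, $\X_O$ and $\Z_{AB}$ are functions of $\mathsf E$. Taking $\cU=AC$, $ABC$ and $ABCD$ in turn gives
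\begin{align}
u_0\ge z_A,\qquad s:=u_0+u_B-z_{AB}\ge0,\qquad u_D\ge K\lambda_D-s.\label{eq:sec}
\end{align}
The surplus $s$ allows for randomness from higher levels that protects the levels in $D$.

Next, $N$ is balanced in both families. The chain rule and Lemma~\ref{lem:tools}(a),(c) give
\begin{align}
\mu\ge\nu u_B,\qquad H(\Y_{ABCD}|W,\X_{AC})\ge\mu+\nu u_D.\label{eq:jam}
\end{align}
Counting digits gives $H(\Y_{ABCD})\le y_{AB}+N(\lambda_C+\lambda_D)$. Substituting in \eqref{eq:d},
\begin{align}
d\le\Phi+(N-K)\lambda_C+(N-\nu K)\lambda_D,\qquad \Phi:=y_{AB}-u_0-\mu+\nu s.\label{eq:phi}
\end{align}
Since $N-K\le d_{00}$ and $N-\nu K=d_{01}$, it remains to prove
\begin{align}
\Phi\le\lambda_Ad_{10}+\lambda_Bd_{11}.\label{eq:goal}
\end{align}

We derive two bounds on $\Phi$. The pair $(\X_{AB},\X_{AC})$ is equivalent to $\X_{ABC}$, so $H(\X_{AB}|W,\X_{AC})=u_B$. Consequently,
\begin{align}
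y_{AB}&\le x_A+H(\Y_{AB}|W,\X_{AC})+I(\X_{AB};W,\X_{AC}|\X_A)\nonumber\\
&\le x_A+\mu+(x_{AB}-x_A-u_B).
\end{align}
Inserting this in the definition of $\Phi$ gives
\begin{align}
\Phi\le x_{AB}-z_{AB}-(1-\nu)s\le x_{AB}-z_{AB}.\label{eq:first}
\end{align}
Inserting instead $\mu\ge\nu u_B$, $u_0\ge z_A$ and $y_{AB}\le y_A+N\lambda_B$ gives
\begin{align}
\Phi\le y_A+N\lambda_B-(1-\nu)z_A-\nu z_{AB}.\label{eq:second}
\end{align}
We also have $y_A\le\min(x_A,N\lambda_A)$.

\subsection{Completion of the Proof}
Take $(\rho,q')=(\kappa,0)$ in family (I) and $(\rho,q')=(1/L,q)$ in family (II). Lemma~\ref{lem:tools}(c),(d) gives
\begin{align}
z_A\ge\rho y_A-q'\lambda_A,\qquad z_{AB}\ge\rho x_{AB}-q'(\lambda_A+\lambda_B).\label{eq:z}
\end{align}
The second inequality and \eqref{eq:first} imply $\rho\Phi\le(1-\rho)z_{AB}+q'(\lambda_A+\lambda_B)$. Multiply this by $\nu$ and add $1-\rho$ times \eqref{eq:second}, so that $z_{AB}$ cancels. Then use the first inequality of \eqref{eq:z} and $y_A\le N\lambda_A$. The result is
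\begin{align}
\Phi\le\lambda_A\big((1-\rho)N+q'\big)+\lambda_B\,\frac{(1-\rho)N+\nu q'}{1-\rho+\rho\nu}.\label{eq:general}
\end{align}
This is \eqref{eq:goal} in family (I). In family (II), where $\nu=1/L$, it is \eqref{eq:goal} when $N-N/L\le K\le N$, and when $L=2$ and $N\le K\le4N/3$. Three regimes of family (II) remain. In the last two we write $k=2N-K$.

\emph{$K\le N-N/L$.} Here $d_{10}=d_{11}=N$, and \eqref{eq:second} gives $\Phi\le N(\lambda_A+\lambda_B)$.

\emph{$L=2$ and $K\ge3N/2$.} Here $d_{10}=d_{11}=k$. By \eqref{eq:first} and Lemma~\ref{lem:tools}(a), $\Phi\le H(\X_{AB}|\Z_{AB})\le k(\lambda_A+\lambda_B)$.

\emph{$L=2$ and $4N/3\le K\le3N/2$.} Let $E_i\subset\mathbb R^N$ be the projection of $\ker\G$ onto the coordinates of user $i$. It has dimension $k$. Let $\Pi_i$ be the orthogonal projection with kernel $E_i$, and put
\[\Omega=\big((\Pi_1\X_1)_{AB},(\Pi_2\X_2)_{AB}\big),\qquad \omega=H(\Omega).\]
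The variable $\Omega$ is local. By Lemma~\ref{lem:tools}(a), it has negligible entropy given either $\Z_{AB}$ or $\X_{AB}$. Lemma~\ref{lem:tools}(d) with $\Theta=\Omega$ gives $z_{AB}-\omega\ge\frac12(x_{AB}-\omega)$. Hence \eqref{eq:first} yields
\begin{align}
\Phi\le z_{AB}-\omega.\label{eq:mix1}
\end{align}
The space $\ker\H\cap(E_1\oplus E_2)$ has dimension $2k-N$ almost surely. By Lemma~\ref{lem:tools}(a),
\[u_B\le\mu+\omega+H(\X_{AB}|\X_A,\Y_{AB},\Omega)\le\mu+\omega+(2k-N)\lambda_B.\]
Using this lower bound on $\mu$ in \eqref{eq:phi},
\begin{align}
\Phi\le y_{AB}-z_{AB}-\tfrac12s+\omega+(2k-N)\lambda_B.\label{eq:mix2}
\end{align}
Average \eqref{eq:mix1} and \eqref{eq:mix2}, and use $y_{AB}\le N(\lambda_A+\lambda_B)$. This gives $\Phi\le\frac N2\lambda_A+k\lambda_B$, which is \eqref{eq:goal}. The converse of Theorem~\ref{theo} follows.

For the excluded ranges $K\ge S$ and $N>S$, \eqref{eq:start} and Lemma~\ref{lem:tools}(a) give, in unnormalized form, $nR_s\lesssim H(\X|\Z)\lesssim(S-K)^+n\ell$. When this bound is positive, the type $C$ layer below attains it using $S$ receive antennas.

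\section{Achievable Schemes}\label{sec:ach}
We construct four layers:
\begin{enumerate}
\item type $A$, which uses $\hat\G$ and has value $d_{10}$;
\item type $B$, which uses both estimates and has value $d_{11}$;
\item type $C$, which uses neither and has value $N-K$ when $K<N$;
\item type $D$, which uses $\hat\H$ and has value $d_{01}$.
\end{enumerate}
A block of $T$ slots is treated as one use of a memoryless channel whose outputs include $\Gamma$. Suppose that user $i$ generates its input from a finite-valued variable $V_i$, private randomness and the estimates, where the $V_i$ are independent. Then the secure sum rate
\begin{align}
\tfrac1T\big(I(V;\Y|\Gamma)-I(V;\Z|\Gamma)\big),\qquad V=(V_1,\ldots,V_L),\label{eq:rate}
\end{align}
is achievable \cite{BMK}; see also \cite[Section 5]{MU}. As in the converse, replacing the outputs by $\lfloor\H\X\rfloor$ and $\lfloor\G\X\rfloor$ changes \eqref{eq:rate} by $O(1)$.

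\subsection{Superposition of Layers}
A layer of thickness $\lambda>0$ is an input $\x$ of the above form, with bounded norm, designed for resolution $\eps=P^{-\lambda/2}$. For a block $U$, define
\[\mathsf D_\eps(U)=\frac{H(\lfloor U/\eps\rfloor\,|\,\Gamma)}{T\log(1/\eps)},\qquad \mathsf D(U)=\frac{H(U|\Gamma)}{T\log(1/\eps)},\]
and define conditional versions in the same way. We describe a layer by four numbers $y,y',z,z'$. As $P\to\infty$, they must satisfy $\mathsf D_\eps(\H\x)\ge y$ and $\mathsf D_\eps(\G\x|V)\ge z'$, together with the following conditions.
\begin{center}
\begin{tabular}{c|c|c}
type & receiver & eavesdropper\\ \hline
$A$ & no private randomness, $y'=z'=0$ & $\mathsf D(\hat\G\x)\le z$\\
$B$ & $\mathsf D(\hat\H\x|V)\le y'$ & $\mathsf D_\eps(\hat\G\x)\le z$\\
$C$ & no private randomness, $y'=z'=0$ & $z=K$\\
$D$ & $\mathsf D(\hat\H\x|V)\le y'$ & $z=K$
\end{tabular}
\end{center}
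The \emph{value} of the layer is $y-y'-z+z'$.

\begin{Lem}\label{lem:stack}
Let the thicknesses satisfy \eqref{eq:budget} and $\lambda_B\lambda_C=0$. Then the sum of the values, weighted by thickness, is an achievable sum s.d.o.f.
\end{Lem}

\begin{proof}
Stack independent layers in the order $D,C,B,A$ from the noise floor upward, omitting those of thickness zero. If a layer has thickness $\lambda$ and the layers below it have total thickness $h$, multiply it by $P^{(h+\lambda)/2}$. Add the layers and scale by a constant to meet the power constraint.

If $U,U'$ are independent, $\Lambda\ge1$ and $\|U'\|=O(\Lambda)$, then
\begin{align*}
H(\lfloor U+U'\rfloor)&=I(U;\lfloor U+U'\rfloor)+H(\lfloor U+U'\rfloor\,|\,U)\\
&\ge H(\lfloor U/\Lambda\rfloor)+H(\lfloor U'\rfloor)-O(1).
\end{align*}
Apply this to one layer at a time. In units of $\frac T2\log P$, it gives $H(\Y)\ge\sum\lambda y$ and $H(\Z|V)\ge\sum\lambda z'$, where the sums run over the layers.

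Given $V$, only layers $B$ and $D$ are random. Since $\lambda_B\lambda_C=0$, their amplitude is $O(P^{(\lambda_B+\lambda_D)/2})$. Their image under $\H-\hat\H$ is therefore bounded, and $H(\Y|V)\le\sum\lambda y'$.

Since $\lambda_A+\lambda_B\le\alpha$, the image of the whole input under $\G-\hat\G$ has size $O(P^{(\lambda_C+\lambda_D)/2})$. Layers $C$ and $D$ are no larger, and neither is a quantization cell of layer $B$. So $\Z$ is specified by the image of layer $A$ under $\hat\G$, the quantized image of layer $B$, and $K(\lambda_C+\lambda_D)$ further units. Thus $H(\Z)\le\sum\lambda z$. Substituting the four bounds in \eqref{eq:rate} proves the lemma.
\end{proof}

In a type $B$ layer, $\lambda_B\le\min(\alpha,\beta)$. The true and estimated channels therefore agree to within $O(\eps)$, and we may compute $y$ and $z'$ with the estimates.

We keep the norms bounded by multiplying all inputs of a layer in a slot by a common positive factor that depends on the estimates the layer uses. This preserves ranks and alignments. Constants in our lower bounds may depend on the estimates, which is harmless by Fatou's lemma. Our upper bounds are uniform counting bounds.

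\subsection{Symbols}
A \emph{grid symbol} of dimension $\gamma\in[0,1]$ is uniform on $\eps^\gamma\mathbb Z\cap[-1,1]$.

We also use the symbols of real interference alignment \cite{MGMK}. In a given set of variables, let $\cP(m,Q)$ be the set of integer polynomials of degree at most $m$ with coefficients in $[-Q,Q]$. Let $D_m$ be the number of monomials of degree at most $m$. By \cite{KM}, for almost every point $\theta$ there is $c>0$ such that $|g(\theta)|\ge cQ^{-D_m}$ for all $Q$ and all nonzero $g\in\cP(m,Q)$.

Put $Q=\lfloor\eps^{-\gamma/(D_{m+1}+1)}\rfloor$. A \emph{polynomial symbol} of dimension $\gamma$ is a uniform element $g$ of $\cP(m,Q)$, transmitted as $g(\theta)/Q$. Let $\delta=1-D_m/(D_{m+1}+1)$, which tends to zero as $m\to\infty$. For each constant $C$:
\begin{itemize}
\item $\cP(m,Q)$ has at least $\eps^{-\gamma+\delta}$ elements;
\item $\cP(m+1,CQ)$ has $O(\eps^{-\gamma})$ elements;
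\item the values $g(\theta)/Q$, $g\in\cP(m+1,CQ)$, are separated by a constant times $\eps^\gamma$.
\end{itemize}
In particular, for $\eps\le r\le1$, a symbol of either kind falls in an interval of length $r$ with probability $O(\eps^{-\delta}r^\gamma)$. We let $m\to\infty$ last, and omit $O(\delta)$ losses from the values.

\begin{Lem}\label{lem:spread}
Let $\x\in\mathbb R^S$ be an injective linear image of independent symbols whose dimensions sum to $\sigma$. Let $\F$ be an independent $R\times S$ matrix with bounded density and support. Then
\[H(\lfloor\F\x/\eps\rfloor\,|\,\F)\ge\big(\min(\sigma,R)-S\delta-o(1)\big)\log(1/\eps).\]
\end{Lem}

\begin{proof}
For an independent copy $\x'$ and $r\ge\eps$, we have $\Pr(\|\x-\x'\|\le r)=O(\eps^{-S\delta}r^\sigma)$. Two points at distance $r$ have images in the same cell with probability $O(\min\{1,(\eps/r)^R\})$. Summing over dyadic $r$ bounds the collision probability by $O(\eps^{\min(\sigma,R)-S\delta}\log(1/\eps))$. The entropy is at least the negative logarithm of this probability.
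\end{proof}

\subsection{Layers of Types $A$, $C$ and $D$}
These layers use fresh symbols in every slot. When applying Lemma~\ref{lem:spread}, we use that $\H$ is independent of $\hat\G$ and that $\G$ is independent of $\hat\H$.

\emph{Type $C$.} Each antenna sends a grid symbol of dimension one. Then $y=N$, and the value is $N-K$. We omit this layer when $K\ge N$.

\emph{Type $D$.} Each antenna sends a message grid symbol of dimension one, plus a private polynomial symbol of dimension $\kappa$ with $\theta=\hat\H$. The message symbols give $y=N$. At each receive antenna, the image of the private symbols under $\hat\H$ is the value of an element of $\cP(m+1,SQ)$, so $y'=N\kappa$. Their dimensions sum to $K$, so $z'=K$ by Lemma~\ref{lem:spread}. The value is $N(1-\kappa)=d_{01}$.

\emph{Type $A$, family (I).} Each antenna sends a polynomial symbol of dimension $\nu$ with $\theta=\hat\G$. The same arguments give $y=N$ and $z=K\nu=N\kappa$. The value is $d_{10}$.

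\emph{Type $A$, family (II), $K\le N$.} Let $\hat\G_i^\perp$ be a basis of $\ker\hat\G_i$, and let $\hat\G_i^+$ be the pseudoinverse. User $i$ sends $\hat\G_i^\perp\mathbf p_i+\hat\G_i^+\mathbf s_i$. The $q$ entries of $\mathbf p_i$ are grid symbols of dimension one. The $K$ entries of $\mathbf s_i$ are grid symbols of dimension $(N-Lq)^+/(LK)$. The dimensions sum to at least $N$, so $y=N$. The image under $\hat\G$ is $\sum_i\mathbf s_i$, so $z=(N/L-q)^+$. The value is $d_{10}$.

\emph{Type $A$, family (II), $L=2$ and $K>N$.} With $k=2N-K$, choose $N\times k$ matrices $\mathbf E_i$ of rank $k$ such that $\hat\G_1\mathbf E_1=\hat\G_2\mathbf E_2$. User $i$ sends $\mathbf E_i\mathbf s_i$, with grid symbols of dimension $\gamma=\min(1,N/(2k))$. Then $y=2k\gamma$ and $z=k\gamma$. The value is $\min(k,N/2)=d_{10}$.

\subsection{The Layer of Type $B$ in Family (I)}
We treat the $S$ antennas separately and index them by $j$. Jamming is encoded in polynomials and messages in partial fractions, in the spirit of cross subspace alignment \cite{JSJ}. Put
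\begin{align}
n_1=KN,\qquad n_2=(S-K)N,\qquad T=n_1+(S-K)S.
\end{align}
Fix distinct rationals $\tau_1,\ldots,\tau_T$. Let $\mathsf h_j$ and $\mathsf g_j$ be columns of $N$ and $K$ indeterminates. Let $r_j$ be monic polynomials of degree $n_2$ that do not vanish at any $\tau_t$. For polynomials $u_j$ of degree less than $n_1$ and $v_j$ of degree less than $n_2$, define
\begin{align}
x_j(t)&=u_j(\tau_t)+\frac{v_j(\tau_t)}{r_j(\tau_t)},\\
\mathsf y(t)&=\sum_j\mathsf h_jx_j(t),\qquad
\mathsf z(t)=\sum_j\mathsf g_j\,(r_ju_j+v_j)(\tau_t).
\end{align}

\begin{Lem}\label{lem:rank}
The $r_j$ can be chosen with rational roots so that, over the field $\mathbb Q(\mathsf h,\mathsf g)$, the map $u\mapsto\mathsf z$ at $v=0$ is injective and the map $(u,v)\mapsto\mathsf y$ has rank $NT$.
\end{Lem}

\begin{proof}
Each property is a Zariski open condition on the roots. It suffices to satisfy them separately.

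For the first, take $SN=n_1+n_2$ distinct points, arranged in $S$ cyclically ordered groups of $N$. Assign to antenna $j$ the $K$ consecutive groups starting at group $j$, and let $r_j$ vanish at the other $n_2$ points. Suppose that $\mathsf z=0$. Since $T\ge n_1+n_2$, the polynomial $\sum_j\mathsf g_jr_ju_j$ is zero. Each point is assigned to exactly $K$ antennas, whose columns $\mathsf g_j$ are independent. So $u_j$ vanishes at its $n_1$ assigned points, and $u_j=0$.

For the second, specialize $\mathsf h$ to a real matrix with any $N$ columns independent. Arrange the last $(S-K)S$ slots in $S$ cyclically ordered groups of $S-K$. Assign to antenna $j$ the $N$ consecutive groups starting at group $j$. If $r_j$ has distinct roots $\zeta$, the functions $v_j/r_j$ are spanned by the fractions $1/(\tau-\zeta)$. Let the $n_2$ roots approach the $n_2$ points $\tau_t$ assigned to antenna $j$. After rescaling, the evaluation vector of each fraction tends to a coordinate vector. Each of these slots is assigned to $N$ antennas, so the limiting columns span all outputs in these slots. The $u_j$ give arbitrary outputs in the first $n_1$ slots. The limiting matrix has rank $NT$, and so do nearby matrices.
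\end{proof}

Let the coefficients of $u_j$ and $v_j$ be independent polynomial symbols of dimension one in the variables $(\mathsf h,\mathsf g)$. The coefficients of the $v_j$ form $V$, and those of the $u_j$ are private. In slot $t$, antenna $j$ sends $x_j(t)/Q$ evaluated at the point $\theta_t$ given by
\begin{align}
\mathsf h_j=\hat{\mathbf h}_j(t),\qquad \mathsf g_j=\hat{\mathbf g}_j(t)/r_j(\tau_t),\qquad j=1,\ldots,S,
\end{align}
where $\hat{\mathbf h}_j,\hat{\mathbf g}_j$ are the columns of the estimates. Evaluating monomials at modified gains is an idea used for relaying in \cite{SA}. Here it makes $\hat\H\x(t)$ and $\hat\G\x(t)$ equal to $\mathsf y(t)/Q$ and $\mathsf z(t)/Q$ evaluated at $\theta_t$.

After a fixed denominator is cleared, every entry of $\mathsf y$ and $\mathsf z$ belongs to $\cP(m+1,CQ)$. The point $\theta_t$ has a density. Hence, almost surely, the outputs at resolution $\eps$ determine $\mathsf y$ and $\mathsf z$ up to $O(1)$ bits. A linear map of rank $r$ is injective in some $r$ of its arguments when the others are fixed. Lemma~\ref{lem:rank} therefore gives $y=N$ and $z'=Sn_1/T$.

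Given $V$, the sequence $\mathsf y$ is determined by the $Nn_1$ coefficients of $\sum_j\mathsf h_ju_j$. The sequence $\mathsf z$ is determined by the $K(n_1+n_2)$ coefficients of $\sum_j\mathsf g_j(r_ju_j+v_j)$. Each coefficient takes $O(1/\eps)$ values. Thus $y'=Nn_1/T$ and $z=K(n_1+n_2)/T=z'$. The value is
\begin{align}
N\Big(1-\frac{n_1}{T}\Big)=\frac{N(1-\kappa)}{1-\kappa+\kappa\nu}=d_{11}.
\end{align}

\subsection{The Layer of Type $B$ in Family (II)}
All symbols here are grid symbols of dimension one. At resolution $\eps$, a linear image of rank $r$ of such symbols has entropy $r\log(1/\eps)+O(1)$.

\emph{$K\le N$.} If $Lq\ge N$, user $i$ sends $\hat\G_i^\perp\mathbf p_i$, and the value is $N$. Otherwise, we combine zero-forcing with the scheme of \cite{XU}. Let $N'=N-Lq$ and $T=L^2-L+1$. Let $\mathbf J$ embed $\mathbb R^{N'}$ as the last $N'$ coordinates of $\mathbb R^N$. With all matrices taken at time $t$, user $i$ sends
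\begin{align}
\x_i(t)=\hat\G_i^\perp\mathbf p_i(t)+\hat\H_i^{-1}\mathbf J\mathbf u_i+\sum_{j\ne i}\hat\G_i^+\hat\G_j\hat\H_j^{-1}\mathbf J\mathbf v_{ij}.
\end{align}
The $\mathbf u_i$ are private, and the other symbols form $V$. We have
\[\hat\G\x=\sum_j\hat\G_j\hat\H_j^{-1}\mathbf J\Big(\mathbf u_j+\sum_{i\ne j}\mathbf v_{ij}\Big),\]
so $z=z'$. The private symbols enter $\hat\H\x$ only through $\sum_i\mathbf u_i$, so $y'=N'/T$.

To prove $y=N$, it suffices to find one choice of gains for which the receiver's map has rank $NT$. Take $\hat\H_i=\mathbf I$, and divide the first $Lq$ coordinates into $L$ groups of $q$. Let $\hat\G_i(t)$ delete group $i$, keep the other groups, and multiply the last $N'$ coordinates by a scalar $\gamma_i(t)$. The $\mathbf p_i(t)$ then span the first $Lq$ outputs in every slot. On each remaining coordinate, the map has the $T$ columns $1$ and $\gamma_j(t)/\gamma_i(t)$, $i\ne j$. These are distinct Laurent monomials, so they are independent at $T$ generic points. The value is $N-N'/T=d_{11}$.

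\emph{$L=2$ and $N<K<2N$.} Apply the linear fading schemes of \cite[Sections 5.3--5.5]{MU} to the estimates, with grid symbols in place of Gaussian symbols. Their precoding conditions decouple across slots. They carry $\min(2N/3,2N-K)$ message symbols per slot and have two properties. At the eavesdropper, the message columns lie in the span of the jamming columns, so $z=z'$. At the receiver, jamming enters only through a list of single symbols and sums of two symbols, and the map from this list and the messages has full column rank. Hence $y-y'$ is the number of message symbols per slot, which is $d_{11}$.

All four layers have the stated values. Applying Lemma~\ref{lem:stack} to a maximizer of \eqref{eq:lp} with $\lambda_B\lambda_C=0$ completes the proof of Theorem~\ref{theo}.

\section{Conclusions}
For families (I) and (II), we found the sum s.d.o.f.\ of the fading MIMO multiple access wiretap channel at every pair of estimation precisions. The cut lemma divides the levels of an arbitrary code into four classes, and independent layers on these classes are optimal. The sign of $\Delta$ decides whether the two estimates should be used on different levels or on the same ones. The cut lemma holds for every antenna configuration, and the bound \eqref{eq:phi} whenever $N$ is balanced. We have not determined the s.d.o.f.\ for the remaining nontrivial configurations, for errors that stay fixed over time, or for errors that are fed back after a delay.

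\end{document}
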